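# Hardness of lot sizing under energy constraints with constant data and a single order

Claude

*Autonomous unpublished manuscript*

**Abstract**

In *energy-LSP*, one item is produced on identical parallel machines, and start-ups and production share a limited amount of energy in each period. Rapine, Penz, Gicquel and Akbalik gave $O(T\log T)$ algorithms, $T$ being the horizon, for cases where only one of the two activities consumes energy. We let both consume energy, but keep all the data constant and serve a single order, due in period $T$. We prove three results for this case. (i) The largest order that can be served is computable in $O(T\log T)$ arithmetic operations. (ii) If $T$ is written in binary, computing it is #P-hard and deciding feasibility is PP-hard. Under the Strong Exponential Time Hypothesis, feasibility cannot be decided in time $T^{1-\varepsilon}L^{O(1)}$, where $L$ is the input length. (iii) Minimizing the holding cost is NP-hard even if $T$ is written in unary and all other costs are zero. The lower bounds concern exact solutions and use large numbers: the reductions store a combinatorial instance in the digits of the energy limit.

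**Keywords:** lot sizing; energy constraints; stationary data; #P-hardness; conditional lower bound.

## 1 Introduction

A plant that is raising its output under an energy limit has to divide its energy between starting machines and producing on those already started. This trade-off is modelled by *energy-LSP* [Rapine et al., 2018a]. With non-speculative production costs and stationary start-up costs, that paper solves the problem in time $O(T\log T)$ in two cases. In the first, start-ups consume no energy and have a concave cost. In the second, production consumes no energy and start-ups have a linear cost. Its authors ask whether a polynomial algorithm exists when both consumptions are positive.

One may expect any difficulty to come from fluctuating data, so that a plant with a constant energy supply and constant costs would remain easy to plan. We show that this is not so. We remove even the fluctuations of the demand, by considering one order of $D$ units due in period $T$. An instance then consists of five integers: $D$, $T$, the capacity $U$ of a machine, its start-up energy $w$ and the energy limit $E$.

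Our first contribution concerns the largest order that can be served. If either consumption is zero, it is given by a one-line formula. If both are positive and $T$ is written in binary, computing it is #P-hard. We also determine its dependence on the horizon: $O(T\log T)$ arithmetic operations suffice, and the exponent of $T$ cannot be lowered under the Strong Exponential Time Hypothesis (SETH).

Our second contribution concerns the cost. Minimizing the holding cost of the single order is NP-hard, even if time polynomial in $T$ is allowed. Unless P = NP, the algorithms of [Rapine et al., 2018a] therefore have no polynomial extension to two positive consumptions, even with constant data. With time-varying demands, hardness persists when $w/U$ is confined to any fixed open interval.

Section 2 reviews related work and Section 3 states the problem. Section 4 computes the maximum output, with a faster implementation in the Appendix. Section 5 proves the lower bounds for the maximum output. Section 6 treats the holding cost, and Section 7 arbitrary ratios $w/U$. Section 8 concludes.

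## 2 Literature review

Without energy consumption, *energy-LSP* is a special case of the capacity acquisition problem of [Atamtürk and Hochbaum, 2001]. Besides [Rapine et al., 2018a], the closest work is [Rapine et al., 2018b], which studies a richer model with time-dependent costs. It proves that model NP-hard and, for stationary energy parameters, gives dynamic programs that are polynomial in $T$ and in the number $M$ of machines. Section 6 shows that the dependence on $M$ cannot become polynomial in $\log M$ unless P = NP, even with constant costs.

Classical hardness proofs for lot sizing [Florian et al., 1980, Bitran and Yanasse, 1982] write the items of a knapsack instance into period-dependent capacities or costs. No such parameters are available here. Our results are closer in spirit to the NP-completeness of a quadratic equation with three coefficients [Manders and Adleman, 1978]. Writing $T$ in binary is a high-multiplicity encoding in the sense of [Brauner et al., 2005].

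We borrow three tools. Coding truth assignments by residues modulo primes goes back to [Stockmeyer and Meyer, 1973]. Approximating Boolean functions by real polynomials modulo 1 is developed in [Bhrushundi et al., 2019], using the modulus amplification of [Toda, 1991, Beigel and Tarui, 1994]. Property 4 is a univariate adaptation of this technique. Property 5 adapts the argument by which [Terras, 1976] prescribes the first parities of a $3x+1$ orbit.

The map $x\mapsto x-\lfloor x/P\rfloor$ of Section 5 belongs to the family of rounded linear maps arising in the Josephus problem [Odlyzko and Wilf, 1991]. Reachability for rounded linear maps is PSPACE-hard in unbounded dimension [Baier et al., 2020]. We know of no earlier hardness result for iterating this one-dimensional map.

## 3 Problem formulation

In period $t$, let $y_t$ be the number of machines started, $m_t$ the number of machines on, $x_t$ the production, $s_t$ the ending stock and $d_t$ the demand. Let $f$ be the start-up cost function, $c$ and $h$ the unit production and holding costs, and $p$ the energy needed per unit. With stationary parameters and $m_0=s_0=0$, the problem reads:

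$$
\begin{aligned}
\min\ & \textstyle\sum_{t=1}^T \big(f(y_t)+cx_t+hs_t\big)\\
\text{s.t. }& s_{t-1}+x_t=s_t+d_t,\qquad m_t=m_{t-1}+y_t,\\
& x_t\le Um_t,\qquad px_t+wy_t\le E,\\
& x_t\ge 0,\quad s_t\ge0,\quad y_t\in\mathbb Z_+ \qquad (t=1,\dots,T).
\end{aligned}
$$

The original model allows switching machines off. This is never useful, since an idle machine costs and consumes nothing.

We take $p=1$ and positive integers $U,w,E$, always written in binary. In the *single-order problem*, $d_T=D$ and all other demands are zero. We use the notation

$$P=U+w,\qquad \beta=w/P,\qquad Y=\lfloor E/w\rfloor,\qquad z^+=\max\{z,0\}.$$

**Definition 1.** *A* ramp *is a vector $y\in\{0,\dots,Y\}^T$. Its* capacity *in period $t$ is $\min\{Um_t,\,E-wy_t\}$. The* maximum output $\mathrm{OUT}$ *is the largest total capacity of a ramp.*

The single-order problem is feasible if and only if $D\le \mathrm{OUT}$. For comparison, $w=0$ would give $\mathrm{OUT}=TE$, and $p=0$ would give $\mathrm{OUT}=UYT(T+1)/2$.

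## 4 Maximum output problem

### 4.1 Structure of an optimal ramp

Let $G_t(m)$ be the largest total capacity of periods $t+1,\dots,T$ when $m_t=m$. Then $G_T=0$ and

$$G_{t-1}(m)=\max_{0\le y\le Y}\ \big\{\min\{U(m+y),E-wy\}+G_t(m+y)\big\}.\tag{1}$$

Let $y_t(m)$ be the smallest maximizer in (1), and let $b(m)=\lfloor (E-Um)/P\rfloor^+$.

**Property 1.** *We have $y_t(m)\in\{b(m),\,b(m)+1\}$.*

*Proof.* Consider an optimal continuation beginning with $y=y_t(m)$. If $y<b(m)$, one more start-up in period $t$ raises its capacity by $U$ and lowers no later capacity. This contradicts optimality.

If $y\ge b(m)+2$, then $U(m+y-1)>E-w(y-1)\ge E-wY$. Move one start-up from period $t$ to the first later period $u$ with fewer than $Y$ start-ups, or cancel it if there is no such period. Period $t$ gains $w$. The following periods before $u$ (all of them if $u$ does not exist) keep their capacity $E-wY$. Period $u$ loses at most $w$, and later periods are unchanged. Hence $y-1$ is also a maximizer, a contradiction. □

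### 4.2 Description of the algorithm

Set $l_0=l'_0=0$ and

$$l_t=l_{t-1}+b(l_{t-1}),\qquad l'_t=l'_{t-1}+b(l'_{t-1})+1,\qquad W_t=\{l_t,\dots,l'_t\}.$$

Since $U<P$, the function $m+b(m)$ is non-decreasing. By Property 1, the decisions $y_t(m)$ therefore lead from $W_{t-1}$ into $W_t$. Since $b$ is non-increasing, $l'_t-l_t\le t$. Evaluating (1) on these windows gives $\mathrm{OUT}=G_0(0)$ in $O(T^2)$ operations. The Appendix shows how to process each period in $O(\log T)$ operations, which yields the following theorem.

**Theorem 1.** *With constant data, $\mathrm{OUT}$ and a ramp attaining it can be computed in $O(T\log T)$ arithmetic operations on integers of $O(\log(2TUwE))$ bits.*

## 5 Lower bounds for the maximum output

### 5.1 Preliminaries

In this section $U=1$, so that $w=P-1$ and $\beta=1-1/P$. We write $\{z\}$ for the fractional part of $z$ and $\|z\|$ for its distance to the nearest integer. Define

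$$X_0=E,\qquad X_t=X_{t-1}-\lfloor X_{t-1}/P\rfloor,\qquad \theta_t=\{X_{t-1}/P\}.$$

The *greedy ramp* starts $\bar y_t=\lfloor X_{t-1}/P\rfloor$ machines in period $t$. It has $\bar m_t=E-X_t$ machines on, and $E-w\bar y_t=\bar m_t+P\theta_t$. It thus runs all its machines at full capacity and leaves an energy $P\theta_t$ unused. From $X_t=\beta X_{t-1}+\theta_t$ we obtain

$$X_t=\beta^tE+\sum_{u=1}^t\beta^{t-u}\theta_u.\tag{2}$$

Given a Boolean formula, we will choose $E$ so that $\theta_t$ is close to 1 exactly when $t$ codes a satisfying assignment. The output then counts these assignments. The difficulty is to control exponentially many values $\theta_t$ with polynomially many digits.

**Property 2.** *If $P\theta_t\le w-T$ for $t=1,\dots,T$, then the greedy ramp is optimal, so that $\mathrm{OUT}=TE-\sum_{t=1}^TX_t$.*

*Proof.* For any ramp $y$, let $z_t=y_t-\bar y_t$ and $Z=\sum_t z_t^+$. The hypothesis implies $w\ge T$. Hence a period with $z_t\ge1$ has capacity at most $\bar m_t+P\theta_t-wz_t\le\bar m_t-Tz_t$. Any other period has capacity at most $m_t\le \bar m_t+Z$. The total is at most $\sum_t\bar m_t-TZ+TZ$. □

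### 5.2 Controlling the unused energy

**Property 3.** *Let $F$ be a rational polynomial of degree at most $d$, and let $T\ge2$ and $P\ge 2T$. One can compute in polynomial time an integer $E$ with $0\le E<P^{d+1}$ such that*
$$\|\theta_t-F(t)\|\le 5T^{d+1}/P\qquad(t=1,\dots,T).$$

*Proof.* Write $F(t)=\sum_{j=0}^d\alpha_j\binom{t-1}{j}$ and set

$$E=\sum_{j=0}^d e_jP^j,\qquad e_j=\big\lfloor P\,\{(-1)^j\alpha_j\}\big\rfloor .$$

By (2), $X_{t-1}/P$ differs by at most $T/P$ from

$$\frac{\beta^{t-1}E}{P}=\sum_{j\ge0}\binom{t-1}{j}\frac{(-1)^jE}{P^{j+1}}.$$

For $j\le d$, both $\{E/P^{j+1}\}$ and $\{(-1)^j\alpha_j\}$ lie in $[e_j/P,(e_j+1)/P)$. Hence $\|(-1)^jE/P^{j+1}-\alpha_j\|\le 1/P$. Since $\binom{t-1}{j}$ is an integer at most $T^j$, the terms with $j\le d$ sum to $F(t)$ modulo 1, up to an error of $2T^d/P$. The other terms have total absolute value at most $\sum_{j>d}T^jP^{d-j}\le 2T^{d+1}/P$. Adding the three errors gives the result. □

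Fix an integer $k$. A *pattern* is a conjunction of at most $k$ congruences $t\equiv a\pmod q$ with distinct prime moduli.

**Property 4.** *Let $\chi$ be the indicator function of a pattern, and let $\alpha$ and $\eta\in(0,1)$ be rational. One can compute a rational polynomial $F$ with $\|F(t)-\alpha\chi(t)\|\le k\eta$ for $t=1,\dots,T$. For fixed $k$, its degree and the running time are polynomial in the largest modulus and in the binary lengths of $\alpha$, $\eta$ and $T$.*

*Proof.* Start from the constant polynomial $\alpha$ and include the congruences one at a time. Suppose the current polynomial $F$ has degree $d$ and the next congruence is $t\equiv a\pmod q$. Take the least $e$ with $q^e\ge(d+1)T^d/\eta$. Rounding the coefficients of $F$ to multiples of $q^{-e}$ gives a polynomial $F'$ with $|F'-F|\le\eta$ on $[1,T]$. Let

$$I(t)=\big(1-(t-a)^{e(q-1)}\big)^e .$$

If $t\equiv a\pmod q$, then $I(t)\equiv1\pmod{q^e}$. Otherwise $I(t)\equiv0\pmod{q^e}$, by Fermat's little theorem. As $q^eF'(t)$ is an integer, $F'(t)I(t)$ is congruent modulo 1 to $F'(t)$ in the first case and to 0 in the second.

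Replace $F$ by $F'I$. The error grows by at most $\eta$, the degree by at most $e^2(q-1)$, and the encoding length polynomially. There are at most $k$ such steps. □

### 5.3 Description of the reduction

Let $\Phi$ be a $k$-CNF formula with $n$ variables, $n$ large, and let $\#\Phi$ be its number of satisfying assignments.

**Step 1: coding assignments by periods.** Let $g=2\lceil\log_2n\rceil$, and split the variables into $J=\lceil n/g\rceil$ groups of at most $g$ variables. By the prime number theorem there are distinct primes $q_1,\dots,q_J$ between $2^{g+1}$ and $2^{g+2}$. Set $N=q_1\cdots q_J$ and $T=N-1$. Then

$$\log_2T\le (g+2)J=n+O(n/\log n).\tag{3}$$

Number the assignments of group $i$ by distinct integers $a\in\{1,\dots,2^g\}$. Let both residues $a$ and $-a$ modulo $q_i$ code assignment $a$. These residues are all distinct and non-zero.

We list the following *forbidden patterns*:

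- each residue modulo some $q_i$ that codes no assignment;
- for each clause, each combination of coding residues of its groups that falsifies it.

The list has $R\ge1$ entries, and $R$ is polynomial in the size of $\Phi$. Let $v(t)$ be the number of entries that $t$ satisfies. By construction, $v(N-t)=v(t)$.

The Chinese remainder theorem gives two more facts. First, exactly $2^J\#\Phi$ periods $t\in\{1,\dots,T\}$ have $v(t)=0$. Second, a pattern whose moduli have product $Q$ holds for $N/Q$ residues modulo $N$. Hence $V=\sum_{t=1}^Tv(t)$ is computable in polynomial time.

**Step 2: choosing the plant.** Define

$$\gamma_t=\Big\{\frac{2v(t)-1}{4R}\Big\}=\frac{2v(t)-1}{4R}+\mathbf 1[v(t)=0],\qquad \zeta=\frac1{16RT^2}.$$

Note that $\frac1{4R}\le\gamma_t\le1-\frac1{4R}$.

Apply Property 4 to each forbidden pattern, with $\alpha=1/(2R)$ and $\eta=\zeta/(2kR)$. Add the resulting polynomials and subtract $1/(4R)$. This gives a polynomial $F$, of polynomially bounded degree $d$, with $\|F(t)-\gamma_t\|\le\zeta/2$.

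Now take $P=160RT^{d+3}$, and take $E$ from Property 3. Both have polynomially many bits, and $\|\theta_t-\gamma_t\|\le\zeta$. As $\gamma_t$ is farther than $\zeta$ from 0 and from 1, we obtain

$$|\theta_t-\gamma_t|\le\zeta\qquad(t=1,\dots,T).\tag{4}$$

In particular $\theta_1>0$, so $E>0$. Moreover $P\theta_t\le P-P/(8R)\le w-T$, so Property 2 applies.

**Step 3: reading the count.** Summing (2) over $t$ gives

$$\sum_{t=1}^TX_t=Ew(1-\beta^T)+\sum_{u=1}^T\theta_u\sum_{j=0}^{T-u}\beta^j .$$

The inner sum differs from $N-u$ by at most $T^2/P$. By (4), the double sum differs from $\sum_u(N-u)\gamma_u$ by at most $T^3/P+T^2\zeta<1/8$. Since $\gamma_{N-u}=\gamma_u$,

$$\sum_{u=1}^T(N-u)\gamma_u=\frac N2\sum_{u=1}^T\gamma_u=\frac{N(2V-T)}{8R}+2^{J-1}N\,\#\Phi .$$

By Property 2, the integer $B_0=\mathrm{OUT}+2^{J-1}N\,\#\Phi$ is thus within $1/8$ of

$$B=TE-Ew(1-\beta^T)-\frac{N(2V-T)}{8R}.$$

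Repeated squaring with $O(\log(EPT))$ bits of precision evaluates $B$ to within $1/8$, and rounding then gives $B_0$. We have therefore computed, in polynomial time, a plant and an integer $B_0$ such that

$$\mathrm{OUT}=B_0-2^{J-1}N\,\#\Phi .\tag{5}$$

We use the following standard facts. For 3-CNF formulas, computing $\#\Phi$ is #P-complete, and deciding whether $\#\Phi\le K$ for a given $K$ is PP-complete [Gill, 1977, Simon, 1977, Valiant, 1979]. SETH states that for every $\varepsilon>0$ there is a $k$ such that $k$-SAT cannot be solved in time $O(2^{(1-\varepsilon)n})$ [Impagliazzo and Paturi, 2001].

**Theorem 2.** *Consider the single-order problem with $U=p=1$, where $w,E,T,D$ are written in binary with total length $L$.*

*(a) Computing $\mathrm{OUT}$ is #P-hard, and deciding feasibility is PP-hard under many-one reductions.*

*(b) Under SETH, for no $\varepsilon>0$ can feasibility be decided in time $T^{1-\varepsilon}L^{O(1)}$.*

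*Proof.* By (5), $\mathrm{OUT}$ determines $\#\Phi$. Moreover, the order $D=(B_0-2^{J-1}NK)^+$ can be served if and only if $\#\Phi\le K$. This proves (a).

For (b), take $K=0$ and assume $\varepsilon<1$. For each fixed $k$, the length $L$ is polynomial in $n$. By (3), such an algorithm would solve $k$-SAT in time $2^{(1-\varepsilon)n+o(n)}$ for every $k$. □

Thus, under SETH, the exponent of $T$ in Theorem 1 is optimal. Also, PP contains coNP. Unless NP = coNP, no mixed-integer linear program built in time polynomial in $L$ can express the feasibility of the order.

As a by-product, (2) and (4) show that $X_T$ is within $1/8$ of $\beta^TE+(2V-T)/(4R)+2^J\#\Phi$. This gives the following.

**Corollary 1.** *Given $E,P,T$ in binary, computing the $T$-th iterate of $x\mapsto x-\lfloor x/P\rfloor$ at $E$ is #P-hard.*

### 5.4 Illustrative example

Take $P=1000$ and $F(t)=\frac14+\frac12\binom{t-1}{2}$. Property 3 gives the digits $e_0=250$, $e_1=0$ and $e_2=500$, that is, $E=500\,000\,250$.

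| $t$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $\{F(t)\}$ | .25 | .25 | .75 | .75 | .25 | .25 | .75 | .75 |
| $\theta_t$ | .250 | .250 | .750 | .750 | .249 | .246 | .741 | .734 |

The error is $O(t^3/P)$. The number of controlled periods therefore grows exponentially with the length of $P$.

## 6 Minimizing the holding cost

We now write $T$ in unary, as the usual encoding of lot sizing implicitly does. We take $f=c=0$ and $h=1$. Feasibility is then polynomial by Theorem 1, but we show that optimization is hard.

### 6.1 Preliminaries

Over a short horizon, the unused energy can be prescribed exactly.

**Property 5.** *Let $U$ and $w$ be coprime, and let $r_1,\dots,r_T$ and $y_{\min}$ be integers. One can compute in polynomial time integers $E>0$ and $\bar y_1,\dots,\bar y_T\ge y_{\min}$ such that, with $\bar m_t=\bar y_1+\dots+\bar y_t$,*
$$E-w\bar y_t=U\bar m_t+r_t\qquad(t=1,\dots,T).$$

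*Proof.* The equations read $P\bar m_t=w\bar m_{t-1}+E-r_t$. Their solution is given by

$$P^t\bar m_t=S_t:=\sum_{u=1}^tw^{t-u}P^{u-1}(E-r_u).$$

The coefficient of $E$ in $S_T$ is congruent to $w^{T-1}$ modulo $P$, hence invertible modulo $P^T$. Choose $E$ with $S_T\equiv0\pmod{P^T}$. Since $S_T\equiv w^{T-t}S_t\pmod{P^t}$, every $\bar m_t$ is an integer. Finally, adding $P^T$ to $E$ adds $P^{T-t}w^{t-1}\ge1$ to $\bar y_t$, so adding a suitable multiple of $P^T$ ensures the lower bounds. □

We reduce from *Cardinality Subset Sum* (CSS). The input consists of positive integers $a_1,\dots,a_\nu$, a target $a_0\le\sum_{i\ge1} a_i$ and a number $\kappa\le\nu$. The question is whether some $\kappa$ items sum to $a_0$. CSS contains Partition into halves of equal cardinality, and is NP-complete [Garey and Johnson, 1979]. Let $A=1+\sum_{i\ge1}a_i$.

We first make the numbers almost equally spaced. Let $n=2\nu$ and

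$$e_{2i}=4^iA,\qquad e_{2i-1}=4^iA+a_i,\qquad K=4\sum_{j=1}^n e_j,$$
$$\sigma_j=(3(n-j)+1)K+e_j,\qquad S=\sum_{i=1}^\nu\sigma_{2i}+3\kappa K+a_0 .$$

Write $\sigma(I)=\sum_{j\in I}\sigma_j$. Note that $S\le\sum_j\sigma_j$.

We claim that *some $I$ has $\sigma(I)=S$ if and only if the CSS instance is positive.* Reducing the equation modulo $K$ gives $\sum_{j\in I}e_j=\sum_i4^iA+a_0$. Dividing by $A$ and comparing digits in base 4, we see that $I$ contains exactly one index of each pair $\{2i-1,2i\}$. The remainders show that the items $a_i$ with $2i-1\in I$ sum to $a_0$. Since $\sigma_{2i-1}-\sigma_{2i}=3K+a_i$, there are $\kappa$ of them. The converse follows from the same identity.

### 6.2 Construction of the instance

Let $\lambda=14n\sum_j\sigma_j$, $U=2\lambda K$ and $T=3n$. *Block* $i$ consists of periods $3i-2$, $3i-1$ and $3i$. Define

$$\pi_{3i-2}=iU+(\lambda+3i-2)\sigma_i,\qquad \pi_{3i-1}=iU+(\lambda+3i-3)\sigma_i,\qquad \pi_{3i}=iU,$$
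$$\Lambda_0=\sum_{i=1}^n(2iU+\pi_{3i-1}),\qquad \Lambda=\Lambda_0+S .$$

Let $w$ be the least integer with $w\equiv1\pmod U$ and $w>TU+\Lambda+\max_t\pi_t$. Obtain $E$ and $\bar y$ from Property 5, with $r_t=-\pi_t$ and $y_{\min}=w$. Then $\bar y$ is a ramp, since $E-w\bar y_t=U\bar m_t-\pi_t>0$. The order is $D=U\sum_t\bar m_t-\Lambda$.

For a ramp $y$, let $j_t=\bar m_t-m_t$ be the number of machines *omitted* up to period $t$. The capacity of period $t$ is $U\bar m_t-\ell_t$, where the *loss* $\ell_t$ is

$$\ell_t=\max\{Uj_t,\ \pi_t-w(j_t-j_{t-1})\}.$$

The ramp can serve the order if and only if $\sum_t\ell_t\le\Lambda$.

**Definition 2.** *For $I\subseteq\{1,\dots,n\}$, the* standard ramp $y(I)$ *is obtained from $\bar y$ by omitting one start-up in each block $i$: in period $3i-1$ if $i\in I$, and in period $3i-2$ otherwise.*

Its losses in block $i$ are $(\pi_{3i-2},iU,iU)$ if $i\in I$, and $(iU,\pi_{3i-1},iU)$ otherwise. Hence, for a constant $C_1$ independent of $I$,

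$$\sum_t\ell_t=\Lambda_0+\sigma(I),\qquad \sum_t(t-1)\ell_t=C_1-\lambda\sigma(I).\tag{6}$$

The second identity uses $(3i-3)(\lambda+3i-2)-(3i-2)(\lambda+3i-3)=-\lambda$.

### 6.3 Structure of a feasible solution

**Property 6.** *Every ramp that can serve the order is standard.*

*Proof.* Let $Z=\sum_t(j_{t-1}-j_t)^+$. The periods where $j$ decreases lose at least $wZ$ in total, and each other period loses at least $-UZ$. If $Z\ge1$, the total loss is at least $(w-TU)Z>\Lambda$. So $j$ is non-decreasing. Consequently $\ell_t=Uj_t$ if $j_t>j_{t-1}$, and $\ell_t=\max\{Uj_t,\pi_t\}$ otherwise.

We now round the $\pi_t$ down. Let $\mu_i=(3n-i+1)/2\ge n+\frac12$, and set

$$\hat\pi_{3i-2}=\hat\pi_{3i-1}=\mu_iU,\qquad\hat\pi_{3i}=iU.$$

In the first two periods of block $i$ we have $0\le\pi_t-\hat\pi_t\le\lambda e_i+3n\sigma_i$. Thus $\Delta=\sum_t(\pi_t-\hat\pi_t)$ satisfies

$$\Delta+S\le \frac U4+7n\sum_j\sigma_j<\frac U2.\tag{7}$$

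Replacing $\pi$ by $\hat\pi$ gives losses $\hat\ell_t$ with $0\le \ell_t-\hat\ell_t\le\pi_t-\hat\pi_t$, namely

$$\hat\ell_t=\hat\pi_t+(Uj_t-\hat\pi_t)^+-\mathbf 1[j_t>j_{t-1}]\,(\hat\pi_t-Uj_t)^+ .$$

We share the last two terms among the omitted machines. For $1\le k\le j_T$, let $\tau_k$ be the first period with $j_t\ge k$, and define

$$\rho_k=(\hat\pi_{\tau_k}/U-k)^+-\big|\{i\le n:\ i<k,\ 3i\ge\tau_k\}\big| .$$

For $k>j_T$ let $\rho_k=0$. Since $(j_{3i}-i)^+$ counts the $k>i$ with $\tau_k\le3i$, we have

$$\sum_t\hat\ell_t\ \ge\ \sum_t\hat\pi_t-U\sum_k\rho_k .\tag{8}$$

For a standard ramp, (8) is an equality and $\rho_k=\rho_k^*$, where $\rho^*_k=\mu_k-k$ for $k\le n$ and $\rho_k^*=0$ for $k>n$. By (6) with $I=\emptyset$, it follows that $\sum_t\hat\pi_t-U\sum_k\rho^*_k\ge\Lambda_0-\Delta$.

An index $k$ can behave in a non-standard way in three cases.

- $k\le n$, and either $k>j_T$ or $\tau_k$ is a multiple of 3. Then $\rho_k\le n-k\le\rho_k^*-\frac12$.
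- $k\le n$, and $\tau_k$ is one of the first two periods of a block $i\ne k$. Then $\rho_k=\mu_i-k-(k-i)^+=\rho^*_k-\frac12|k-i|$.
- $n<k\le j_T$, with $\tau_k$ in block $i$. Then $\rho_k\le(\mu_i-n-1)^+-(n-i+1)\le-1$.

Every other index has $\rho_k=\rho_k^*$. A non-standard ramp thus satisfies $\sum_k\rho_k\le\sum_k\rho_k^*-\frac12$. By (8) and (7), its total loss is at least $\Lambda_0-\Delta+U/2>\Lambda$. □

By (6), the ramp $y(I)$ can serve the order exactly when $\sigma(I)\le S$. It remains to find its best cost. Producing more than $D$ is useless, so we may write $x_t=U\bar m_t-\xi_t$, with $\xi_t\ge\ell_t$ and $\sum_t\xi_t=\Lambda$. The holding cost is

$$\sum_t(T-t)x_t=U\sum_t(T-t)\bar m_t-(T-1)\Lambda+\sum_t(t-1)\xi_t .$$

It is minimized by taking $\xi_t=\ell_t$ for $t\ge2$ and putting the rest in period 1, which is possible because $U\bar m_1\ge\Lambda$. By (6), the best cost of $y(I)$ is $C_0-\lambda\sigma(I)$, for a constant $C_0$ computable in polynomial time.

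The optimal cost is therefore at most $C_0-\lambda S$ if and only if some $I$ has $\sigma(I)=S$. The decision problem is in NP, since fixing the ramp leaves a linear program. We have proved the following theorem.

**Theorem 3.** *Deciding whether the single-order problem has a solution of at most a given cost is NP-complete, with $T$ in unary, constant $U,w,E$ in binary, $p=h=1$ and $f=c=0$.*

## 7 Extension to arbitrary consumption ratios

In Sections 5 and 6, starting a machine takes much more energy than running it for one period. With time-varying demands, the ratio of these two quantities plays no role.

**Theorem 4.** *Fix a non-empty open interval $\mathcal J\subset(0,\infty)$. With time-varying demands,* energy-LSP *is NP-hard for $p=h=1$, $f=c=0$ and constant $U,w,E$ such that $w/U\in\mathcal J$.*

*Proof.* Given a CSS instance, now set

$$\sigma_i=A+a_i,\qquad S=\kappa A+a_0,\qquad R=2A(2\nu+1),$$
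$$r_{2i}=R-(2i+1)\sigma_i\ge0\quad(1\le i\le\nu),\qquad\Lambda=S+\sum_{i=1}^\nu r_{2i}.$$

Fix a fraction $q/q'\in\mathcal J$ and an integer $H\ge q+1$. Take $w=qN+1$ and $U=q'N$, where $N$ is a multiple of $q'$ large enough that $w/U\in\mathcal J$ and $U,w>2(\Lambda+R)$. Then $U$ and $w$ are coprime and $w/U\le H$.

Let $T=2\nu+1+2\nu H^2$. Set $r_{2i+1}=r_{2i}+\sigma_i-w\in(-w,0)$ for $1\le i\le\nu$, and $r_t=0$ in the remaining periods. Apply Property 5 with $y_{\min}=3w$, so that $E-w\bar y_t\ge2w$.

Let $\bar s_0=0$, let $\bar s_t=\Lambda+w$ for $t\in\{2,4,\dots,2\nu\}$, and let $\bar s_t=\Lambda$ otherwise. The demands are
$$d_t=E-w\bar y_t+\bar s_{t-1}-\bar s_t\ge0.$$

For a solution, let $\delta_t=m_t-\bar m_t$, and let $\omega_t=E-x_t-wy_t$ be the unused energy. Write $\Omega_t=\omega_1+\dots+\omega_t$. The capacity, energy and stock constraints become

$$\omega_t\ge(r_t+w\delta_{t-1}-P\delta_t)^+,\qquad s_t=\bar s_t-w\delta_t-\Omega_t\ge0.\tag{9}$$

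Iterating the first inequality, and using $\beta^j\le H/j$ for $j\ge 1$, gives

$$P\delta_T\ge\sum_t\beta^{T-t}(r_t-\omega_t)\ge-\nu w\beta^{2\nu H^2}-\Omega_T\ge-U/2-\Omega_T .$$

Since $\Omega_T\le\Lambda-w\delta_T$, we get $U\delta_T\ge-U/2-\Lambda>-U$. Hence $\delta_T\ge0$ and $\Omega_T\le\Lambda$.

No $\delta_t$ is negative, because the first negative one would give $\omega_t\ge r_t+P>U>\Lambda$. The stock constraints then force $\delta$ to be the indicator vector of $\{2i:i\in I\}$ for some $I\subseteq\{1,\dots,\nu\}$.

For such a $\delta$, system (9) reduces to $\omega\ge0$, $\Omega_T\le\Lambda$ and

$$\omega_{2i}\ge r_{2i}\quad(i\notin I),\qquad\omega_{2i+1}\ge r_{2i}+\sigma_i\quad(i\in I).$$

The conditions $y_t\ge0$ and $x_t\ge 2w-w-\Lambda\ge0$ then hold automatically. So $I$ is feasible exactly when $\sigma(I)\le S$, which implies $|I|\le\kappa$.

The cost is $\sum_t\bar s_t-w|I|-\sum_t(T+1-t)\omega_t$. It is minimized by taking $\Omega_T=\Lambda$ with all the slack in period 1. Adding $i$ to $I$ then changes it by

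$$-w+2i(r_{2i}+\sigma_i)-(2i-1)r_{2i}=-(w-R)-\sigma_i .$$

The best cost of $I$ is thus $C_0-(w-R)|I|-\sigma(I)$, where $C_0$ is the best cost of the empty set. It is at most $C_0-(w-R)\kappa-S$ if and only if $|I|=\kappa$ and $\sigma(I)=S$, that is, if and only if $I$ solves the CSS instance. □

## 8 Conclusion and perspectives

When start-ups and production both consume energy, constant data and a single order already make *energy-LSP* hard. The $O(T\log T)$ bound survives for feasibility, and its exponent is optimal under SETH. For cost minimization, no polynomial bound survives unless P = NP. The zero consumption assumed in [Rapine et al., 2018a] cannot be relaxed to a small ratio, in either direction.

Our reductions use exponentially many machines and small relative gaps, so they do not exclude good approximations. It would be interesting to know whether the stationary problem has a fully polynomial approximation scheme, and whether it is polynomial when $w/U$ is one fixed rational number. Finally, feasibility with a binary horizon lies in PSPACE, since a ramp can be guessed period by period. Its exact position between PP and PSPACE remains open.

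## Appendix: An $O(T\log T)$ implementation

We complete the proof of Theorem 1. Let $g_t(m)=G_t(m+1)-G_t(m)$.

**Property 7.** *The functions $g_t(m)-Um$ and $y_t(m)$ are non-increasing in $m$.*

*Proof.* We use backward induction. The first claim holds for $g_T=0$. Assume that it holds for $g_t$.

If $Um\ge E$, starting no machine gives capacity $E$ in every period, so $y_t(m)=0$. If $Um<E$ and $b=b(m)$, Property 1 shows that $y_t(m)=b+1$ exactly when

$$b<Y\quad\text{and}\quad g_t(m+b)-U(m+b)>w(b+1)-E.\tag{10}$$

Hence $y_t$ is non-increasing on each interval where $b$ is constant. By Property 1, it cannot increase where $b$ drops.

It remains to prove that $G_{t-1}(m-1)+G_{t-1}(m+1)\le2G_{t-1}(m)+U$. Let $y=y_t(m-1)$ and $y'=y_t(m+1)\le y$.

If $y=y'$, use the same decision at $m$. The inequality follows from the induction hypothesis and the concavity of $\min\{U(m+y),E-wy\}$ in $m$.

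If $y>y'$, use the decisions $y-1$ and $y'+1$ at $m$. They reach the same states as before, $j=m-1+y$ and $j'=m+1+y'\le j+1$, so only the capacities of period $t$ change. Write $[z]=\min\{z^+,w\}$. The first capacity gains $[Uj+wy-E]$. The second loses

$$[Uj'+w(y'+1)-E]\le[Uj+wy-E]+U.$$

This gives the inequality. □

Next, $b$ takes at most three values on $W_t$. This is clear if $b(l_t)=0$. Otherwise $b(l_u)\ge1$ for all $u\le t$. The window $W_u$ then widens, by one, only when $b(l_u)=b(l'_u)\ge1$, which requires $U(l'_u-l_u)<P$. Hence $U(l'_t-l_t)<P+U<2P$, and so $b(l_t)-b(l'_t)\le2$.

We store the list $(g_t(j))_{l_t\le j<l'_t}$ in a balanced binary tree with subtree sizes and additive offsets. Access, insertion, splitting, joining and adding a constant to a segment each take $O(\log T)$ operations. The list for $t=T$ consists of at most $T$ zeros. We pass from $t$ to $t-1$ in two steps.

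**Step 1: finding the decisions.** By Properties 1 and 7, $y_t$ is a non-increasing step function with at most four values on $W_{t-1}$. Since $g_t(j)-Uj$ is monotone along the list, one descent of the tree locates the threshold of (10) for each value of $b$. We record the resulting description of $y_t$, which has constant size.

**Step 2: updating the list.** If $y_t(m)=y_t(m+1)=y$, then

$$g_{t-1}(m)=g_t(m+y)+\min\{(E-wy-U(m+y))^+,\,U\}.$$

For a fixed $y$, the last term is constant on each of at most three intervals of $m$. At the at most three other values of $m$, the decision drops by 1 or 2. The successors of $m$ and $m+1$ then differ by at most one, so $g_{t-1}(m)$ is computed from (1) and at most one old entry. The new list therefore consists of $O(1)$ single entries and $O(1)$ segments of the old list, each shifted by a constant. These segments overlap in only $O(1)$ entries, which we copy individually.

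Both steps take $O(\log T)$ operations. A forward pass from $m_0=0$ through the recorded decisions then gives an optimal ramp and its total capacity. All the integers involved are bounded by a polynomial in $T$, $U$, $w$ and $E$. This proves Theorem 1. □
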